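# Cooling Cannot Replace Reference Refresh: The Effective Temperature of Gibbs-Gap Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs-Gap Policy Optimization (GGPO) trains a language model by minimizing a log-mean-exp loss on groups of $m$ responses. If the model can represent every Gibbs target, $T$ reference refreshes at temperature $\beta$ have the same effect as one fit at temperature $\beta/T$. We ask what remains of this equivalence when the targets cannot be represented. For a learner that chooses among strategies with uncertain outcomes, we prove that $T$ rounds earn at least the reward of one Gibbs update at temperature $\tau_m(\beta)/T$, where

$$\tau_m(\beta)=\frac1{1-e^{-1/\beta}}-\frac1m .$$

The result allows arbitrarily stale behavior policies and has no coverage or approximation term. The constant is optimal for every $m$, $\beta$, and $T$, and it never falls below $1-1/m$. We also determine the worst case of cooling without refresh. Over any convex policy class, the best of $m-1$ responses from an on-policy stationary learner comes within $1/m$ of the best reward in the class as $\beta\to0$. This is tight: even when the class contains a perfect policy, the worst-case success probability is exactly $1-m^{-1/(m-1)}$, or $25.7\%$ for groups of eight.

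## 1 Introduction

In reinforcement learning with verifiable rewards, a KL penalty keeps the learner near a reference policy. There are two ways to let the learner travel farther. One can lower the temperature $\beta$ that multiplies the penalty, or one can periodically replace the reference by the learner. For GGPO, Zhang and Zhang (2026) prove that these are equivalent when every round fits its Gibbs target exactly.

Their experiments show a large difference between the two. At $\beta=0.01$, the first Gibbs target already multiplies the odds of success by $e^{100}$, so composing further targets should add almost nothing. Yet GGPO scores $32.96$ with a fixed reference and $46.58$ with refresh, while a tenfold change in $\beta$ moves either score by less than two points.

Exact fitting is a strong requirement, because the Gibbs target separates correct responses from incorrect ones perfectly. A model may be able to favor a promising plan without controlling whether the plan succeeds. We therefore ask: *when GGPO cannot fit its target, at what temperature does it actually operate, and can cooling substitute for refresh?* Existing guarantees treat the irreducible loss as an error term and so cannot answer this. We study the minimizer of the finite-group loss directly.

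We obtain three results.

- **An optimal composition law.** For a learner that mixes strategies of uncertain outcome, the composition rule survives as an inequality with $\beta$ replaced by $\tau_m(\beta)$. It holds under arbitrary staleness, and no smaller constant is valid (Theorem 1).
- **The exact guarantee for a fixed reference.** In any convex class, on-policy stationarity gives a best-of-$(m-1)$ reward bound with no loss or coverage term (Theorem 3). As $\beta\to0$, the resulting pass@$K$ guarantee is tight for every $K\le m-1$ (Corollary 5).
- **A critical success rate.** One fit can suppress a strategy by order $1/\beta$ nats when the success rate is below $p_m=1-m^{-1/(m-1)}$, but only by a constant when it is above (Theorem 4). The same threshold constrains arbitrary policy classes (Theorem 6). The obstruction survives mixed-reward filtering when $m\ge3$ (Proposition 7).

All results concern the expected finite-group loss. We do not bound sample sizes or gradient steps.

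## 2 Related work

**Reference refresh.** Exact refresh is policy mirror descent. Zhang and Zhang (2026) extend their composition rule to imperfect rounds. Their bounds cover general classes and finite data, but they require behavior coverage and charge representation error against reward. Shu et al. (2026) and Bai et al. (2026) likewise bound the effect of deviating from exact updates. On the classes we study, Theorem 1 removes both dependencies and identifies the optimal constant. Huang et al. (2026) show that resets mitigate coverage collapse, which can make REINFORCE exponentially slow. Their obstruction lies in the optimization path, whereas ours remains after a convex problem is solved exactly.

**Unattainable Gibbs targets.** Dymetman (2026) explains how cooling a misspecified reverse-KL objective leads to mode collapse. Y. Zhang (2026) gives a stochastic-tool example in which the trajectory-level tilt is infeasible.

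The work closest to Theorem 1 concerns reward-weighted regression (Dayan and Hinton, 1997; Štrupl et al., 2022) and success conditioning. Russo (2026) characterizes the latter as a conservative trust-region step and exhibits a bandit on which it barely moves. In our setting, the infinite-group GGPO fit multiplies the probability of a strategy with success rate $\mu$ by a factor proportional to $1+\mu(e^{1/\beta}-1)$. This is reward-weighted regression, so the case $m=\infty$ is essentially known. For finite $m$, the fit is defined implicitly, depends on the behavior policy, and has a phase transition.

**Finite-group objectives.** MaxRL (Tajwar et al., 2026) and SoftmaxGRPO (Hernandez et al., 2026) use group weights determined by rewards alone. GGPO's weights also contain the learner's likelihood, as in reweighted wake-sleep (Bornschein and Bengio, 2015). This feedback is what stops the learner in our lower bounds. AGRO (Tang et al., 2025) has the same Gibbs target as GGPO but uses a variance loss, which has no temperature floor on our classes.

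**Group games.** Gao et al. (2026) describe rest points of group-relative updates as symmetric equilibria. Cai and Zheng (2026), building on committee selection (Cheng et al., 2020), show that $k$ samples from an equilibrium of a $(k+1)$-player preference game beat any competitor with probability at least $k/(k+1)$. Theorem 3 uses this equilibrium idea. The additional step is to convert a contest whose scores depend on the learner into a bound on true reward. The set comparison in Lemma 12 is in the spirit of Border (1991).

## 3 From Gibbs targets to restricted policy classes

Prompts and responses range over finite sets, and $X\sim\rho$ is a prompt. Rewards $r(x,a)$ are binary unless stated otherwise. Let $J_K(\pi)$ be the expected maximum reward among $K$ independent responses from $\pi$. Write $J=J_1$ and $\mathcal K(\pi,\pi')=\mathbb E_X D_{\rm KL}(\pi\|\pi')$.

For a positive learner $\pi$ and reference $\pi_{\rm ref}$, put $u=\log(\pi/\pi_{\rm ref})$. Draw $m\ge2$ independent responses $a_i$ to one prompt from a positive behavior policy $b$, and set $R_i=r(a_i)-\beta u(a_i)$. The raw GGPO loss is

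$$L(\pi;b,\pi_{\rm ref})=\mathbb E\left[\beta\log\Big(\frac1m\sum_{i}e^{R_i/\beta}\Big)-\frac1m\sum_iR_i\right].\tag{1}$$

With $b$ and $\pi_{\rm ref}$ held fixed, its differential is

$$dL=-\beta\,\mathbb E\sum_i\Big(q_i-\frac1m\Big)\,d\log\pi(a_i),\qquad q_i=\frac{e^{R_i/\beta}}{\sum_le^{R_l/\beta}}.\tag{2}$$

**Definition 1 (Aggregated class).** Fix a positive initial policy $\pi_0$. At each prompt, partition the responses into *strategies* $\mathcal A_1,\dots,\mathcal A_d$. The aggregated class $\Pi$ contains all mixtures of the distributions $\pi_0(\cdot\mid\mathcal A_j)$, with weights chosen separately for each prompt. The success rate of strategy $j$ is $\mu_j=\mathbb E_{\pi_0}[r\mid\mathcal A_j]$.

This describes a model that writes a plan for a frozen executor or a random tool. It also describes a tabular policy with a noisy verifier, if we count the verdict as part of the response. The Gibbs target lies in $\Pi$ only when every $\mu_j$ is zero or one.

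Within $\Pi$, the maximizer of $J(\pi)-s\,\mathcal K(\pi,\pi_0)$ is

$$g_s(\mathcal A_j)\propto\pi_0(\mathcal A_j)\,e^{\mu_j/s}.\tag{3}$$

We call $g_s$ the Gibbs update at temperature $s$. AGRO attains it. Indeed, for $\pi,b,\pi_{\rm ref}\in\Pi$, the variance $\operatorname{Var}_b(r-\beta u)$ equals $\operatorname{Var}_b(\mu_j-\beta u_j)$ plus a constant, so $T$ exact AGRO rounds return $g_{\beta/T}$.

Our lower bounds use the following example.

**Definition 2 (Two-strategy instance).** The instance $\mathcal I(\mu,C)$ has one prompt and two strategies, with success rates $1$ and $\mu<1$. The perfect strategy has initial probability $1/C$. The *gain* $\Delta=u_1-u_2$ of a fit is the increase in the log odds of the perfect strategy relative to the reference.

## 4 Final-policy reward under reference refresh

**Analyzed procedure.** In round $t$, take any positive behavior policy $b_t\in\Pi$. Let $\pi_t$ minimize $L(\,\cdot\,;b_t,\pi_{t-1})$ over the positive members of $\Pi$. Lemma 8 shows that the minimizer exists and is unique. The behavior policy may be the reference, an arbitrarily old checkpoint, a replay mixture, or an adversarial choice.

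**Theorem 1 (Effective temperature).** *Let $m\ge2$, $\beta>0$, and*

$$\tau=\tau_m(\beta)=\frac1{1-e^{-1/\beta}}-\frac1m.$$

*(a) For every aggregated class, every behavior sequence, every $T\ge1$, and every $\pi_\star\in\Pi$,*

$$J(\pi_T)\ \ge\ J(g_{\tau/T})\ \ge\ J(\pi_\star)-\frac{\tau\,\mathcal K(\pi_\star,\pi_0)}{T}.\tag{4}$$

*(b) Let $0<\tau'<\tau$. There is a two-strategy instance on which $J(\pi_T)<J(g_{\tau'/T})$ for every $T\ge1$ and every behavior sequence.*

*(c) Let $0<\tau'<\tau$. There is $C>1$ such that, for all large $T$, some instance $\mathcal I(\mu,C)$ has $J(\pi_\star)-J(\pi_T)>\tau'\mathcal K(\pi_\star,\pi_0)/T$ for every behavior sequence. Here $\pi_\star$ plays the perfect strategy.*

Appendix A gives the proof. Each fit changes a strategy's log probability by $\varphi(\mu_j)$, up to normalization, where the function $\varphi$ depends on the behavior policy. The main step shows that $\varphi'\ge1/\tau$ for all behavior policies.

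**Interpretation of the theorem.** Refresh drives the final policy to the best reward in the class, even if the loss never approaches zero. Staleness does not affect this guarantee.

Misspecification instead changes the temperature. For large $\beta$, we have $\tau=\beta+\frac12-\frac1m+O(1/\beta)$, so the exact-fit rule is nearly correct. For small $\beta$, the value $\tau$ is exponentially close to $1-1/m$. With groups of eight:

| $\beta$ | 1 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $\tau_8(\beta)$ | 1.457 | 0.875 | 0.875 | 0.875 |

**Remark 2 (Schedules and inexact rounds).** If round $t$ uses $m_t$ and $\beta_t$, Eq. (4) holds with $T/\tau$ replaced by $\sum_t1/\tau_{m_t}(\beta_t)$. This sum is less than $2T$ for every schedule. For constant parameters, suppose each round returns a member of $\Pi$ whose log ratio to that round's exact minimizer has range at most $\zeta$. Then $J(\pi_\star)-J(\pi_T)\le\tau\mathcal K(\pi_\star,\pi_0)/T+\tau\zeta$, so these errors do not accumulate.

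## 5 Reward under a fixed reference

We now keep the reference fixed and ask what cooling can achieve by itself.

### 5.1 Best-of-$K$ reward at stationary policies

For positive $\pi$, define

$$D(\pi,\pi')=\frac{d}{ds}L\big((1-s)\pi+s\pi';\ \pi,\pi_{\rm ref}\big)\Big|_{s=0}.$$

Here the behavior policy equals the learner and is frozen during differentiation, as in training. Call $\pi$ *on-policy stationary* in a convex class $\Pi$ if $D(\pi,\pi')\ge0$ for every $\pi'\in\Pi$.

Convex classes include aggregated classes and mixtures of experts whose weights are shared across prompts. They also include the trajectory laws of all history-dependent policies in a finite multi-turn environment. In that case the transition probabilities cancel in $u$.

**Theorem 3 (Reward guarantee from stationarity).** *Let rewards lie in $[0,1]$, and let $\pi$ be positive. If a policy $\pi_\star$ satisfies $D(\pi,\pi_\star)\ge-\beta\xi$, then*

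$$J(\pi_\star)-J_{m-1}(\pi)\le\frac{1+\xi}{m}+\beta\big\{\mathcal K(\pi_\star,\pi_{\rm ref})+\log m\big\}.\tag{5}$$

*In particular, an on-policy stationary policy satisfies Eq. (5) with $\xi=0$ for every comparator in its class.*

Zhang and Zhang (2026) compare one learner response with the best of $m-1$ behavior responses, at the cost of a coverage constant times the loss. Equation (5) needs neither coverage nor a small loss. In exchange, it is the learner that receives the $m-1$ attempts. The next results show that it needs them.

### 5.2 A critical success rate

Define

$$\gamma(p)=1-m(1-p)^{m-1},\qquad p_m=1-m^{-1/(m-1)}.$$

The function $\gamma$ is increasing and vanishes at $p_m$.

**Theorem 4 (Transition in the gain of one fit).** *On $\mathcal I(\mu,C)$, let $\Delta$ be the gain of the loss minimizer for any $\beta>0$ and any positive $b,\pi_{\rm ref}\in\Pi$.*

*(a) If $\mu>p_m$, then $e^{\Delta}\le m(m-1)/\gamma(\mu)$.*

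*(b) If $J(b)<p_m$, then $e^{\Delta}\ge e^{1/\beta}\,|\gamma(J(b))|/(m-1)$.*

**Corollary 5 (Exact worst-case plateau).** *Fix a reference and a convex class containing a policy of reward one. If $\pi_\beta$ is on-policy stationary at temperature $\beta$, then*

$$\liminf_{\beta\to0}J_K(\pi_\beta)\ge1-m^{-K/(m-1)}\qquad(1\le K\le m-1).$$

*Conversely, for every $\varepsilon>0$ there is a two-strategy instance, with reference $\pi_0$, on which stationary policies exist at every temperature and all satisfy $J_K\le1-m^{-K/(m-1)}+\varepsilon$ for these $K$.*

**Interpretation.** Taking $K=1$, the worst-case success probability at low temperature is exactly $p_m$. This is $50\%$ for $m=2$, $25.7\%$ for $m=8$, and asymptotically $(\log m)/m$. Larger groups make it worse.

For a long-response example, let $\pi_0$ be uniform over $2^H$ plans of $H$ binary tokens. Suppose one plan is perfect and all others succeed half the time. Strategies with equal success rates move together (Lemma 8), so this is $\mathcal I(1/2,2^H)$. For $m=8$, each round multiplies the odds of the perfect plan by less than $64$. GGPO therefore needs at least $H/6$ rounds to give that plan probability above one half, under any temperature schedule. AGRO needs one round at $\beta=1/(2H)$.

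### 5.3 Arbitrary policy classes

The threshold $p_m$ applies beyond aggregated classes. For any positive learner, define at each prompt

$$F(s)=b\{u\le s\},\qquad \mu(s)=\mathbb E_b[r\mid u\le s].$$

Thus $\mu(s)$ is the success rate among the responses that the learner favors least relative to the reference.

**Theorem 6 (Temperature-independent movement bound).** *For binary rewards, all positive $\pi,b,\pi_{\rm ref}$, and all $\beta>0$,*

$$\frac{L(\pi;b,\pi_{\rm ref})-L(\pi_{\rm ref};b,\pi_{\rm ref})}{\beta}\ge\mathbb E_X\!\int_{\{0<F<1\}}\!F(s)(1-F(s))\,\gamma(\mu(s))\,ds-\log m.\tag{6}$$

*Suppose $\pi$ has no larger loss than the reference, and $\mu(s)\ge\mu>p_m$ whenever $0<F(s)<1$. Then two independent behavior responses $A,A'$ to the same prompt satisfy*

$$\mathbb E|u(A)-u(A')|\le\frac{2\log m}{\gamma(\mu)}.$$

To spread its log ratios widely while reducing the loss, any model must therefore isolate responses whose success rate is at most about $p_m$. Cooling does not relax this requirement.

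### 5.4 Mixed-reward filtering

In practice, GGPO discards groups whose rewards are all equal. The *filtered loss* multiplies the bracket in Eq. (1) by the indicator that the group is retained.

**Proposition 7 (Filtered loss).** *Theorem 3 also holds for the filtered loss. On $\mathcal I(\mu,C)$, suppose $\gamma'=\gamma(\mu)-\mu^{m-1}>0$ and $b$ gives the perfect strategy probability at most $\gamma'/(2m)$. Then every minimizer of the filtered loss has $e^\Delta\le2m(m-1)/\gamma'$.*

For $\mu=3/4$ and any $m\ge3$, we have $\gamma'\ge1/4$. Suppose each behavior policy is $\pi_0$ or an earlier fit. By induction, the perfect strategy then needs $\Omega_m(\log C)$ refreshes to exceed probability $\gamma'/(2m)$, however many fits are made between refreshes.

The case $m=2$ is different. The filtered loss then depends on $\Delta$ only through pairs containing the perfect strategy and an incorrect response. It is minimized at $\Delta=1/\beta$.

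Appendix B proves the results of this section.

## 6 Comparison with reported experiments

We ran no experiments. Zhang and Zhang (2026) report the following five-benchmark averages for Qwen3-1.7B-Base with $m=8$. Some entries are three-seed means and others use one seed.

| Method | $\beta$ | Fixed reference | Refresh every 160 updates |
|---|---|---|---|
| GGPO | 0.1 | 30.98 | 45.50 |
| GGPO | 0.01 | 32.96 | 46.58 |
| GGPO | 0.001 | not reported | 46.78 |
| AGRO | 0.01 | 41.48 | 45.07 |

Three features agree with our analysis. GGPO responds weakly to $\beta$ in the range where $\tau_8$ is flat, it responds strongly to refresh, and AGRO depends much less on refresh.

The agreement is qualitative. A transformer shares parameters across prompts, and these runs use filtered groups and stochastic updates. In particular, our model does not explain the decline they observe late in offline training.

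## 7 Conclusion

Refresh and cooling are equivalent for GGPO when its targets can be represented. For aggregated classes, the worst-case value of a round is set by $\tau_m(\beta)$, which stays above $1-1/m$. Repeated rounds nevertheless reach the best reward in the class under arbitrary staleness. Without refresh, cooling guarantees good best-of-$(m-1)$ performance, while single-response success can stall near $p_m$.

We leave open the optimal constant for the filtered loss, refresh rates for multi-turn classes, and finite-sample versions of these bounds.

## A Proof of the composition law

In both appendices, write $n=m-1$ and $\kappa=e^{1/\beta}$. Set

$$\eta=1-\frac2m,\qquad c=\frac1m-\frac1{1+n\kappa}\in\Big(0,\frac1m\Big).$$

Then $\tau=(1+n\kappa)/(m(\kappa-1))=n/(m^2c)$. The loss separates across prompts in an aggregated class, so we fix one prompt.

### A.1 The minimizer in one round

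**Lemma 8 (First-order condition).** *For positive $b,\pi_{\rm ref}\in\Pi$, the loss has a unique minimizer among positive members of $\Pi$. Let $z_j\propto e^{-u_j}$ at this minimizer. Give a response $a\in\mathcal A_j$ the weight $W=\kappa^{r(a)}z_j$. Let $S$ be the total weight of $n$ independent behavior responses, and put $G(y)=\mathbb E[y/(y+S)]$. The scale of $z$ can be chosen so that $G(1)=1/m$. With this choice:*

*(i) For each $\mu\in[0,1]$, the equation*

$$\mu\,G(\kappa z)+(1-\mu)\,G(z)=1/m\tag{7}$$

*has a unique solution $z(\mu)$. This solution is smooth and strictly decreasing in $\mu$, lies in $[1/\kappa,1]$, and satisfies $z_j=z(\mu_j)$.*

*(ii) Every weight lies in $[1/\kappa,\kappa]$, and*

$$b\{W<z(\mu)\}\le1-\mu,\qquad b\{W>\kappa z(\mu)\}\le\mu.$$

*Proof.* Positive members of $\Pi$ correspond to vectors $(u_j)$ modulo constants. The Hessian of $L/\beta$ in a direction $v$ is the expected variance of $v$ under the group weights $q$. Any two strategies occur together with positive probability, so this is positive unless $v$ is constant. Each group loss is nonnegative and is at least $(\max_iR_i-\min_iR_i)/m-\beta\log m$. Hence $L$ is also coercive modulo constants, and the minimizer exists and is unique.

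By Eq. (2), the first-order condition is $\mathbb E[q_1\mid a_1\in\mathcal A_j]=1/m$ for each $j$. This is Eq. (7) at $(\mu_j,z_j)$.

The function $G$ has positive derivative and increases from zero to one. Multiplying all $z_j$ by a constant rescales its argument, which permits $G(1)=1/m$. The left side of Eq. (7) has positive partial derivatives in $z$ and $\mu$. It is at most $1/m$ at $z=1/\kappa$ and at least $1/m$ at $z=1$. This proves (i).

By (i), incorrect responses have weights in $[1/\kappa,1]$, and correct responses have weights in $[1,\kappa]$. A response with $W<z(\mu)$ is therefore incorrect and belongs to a strategy with $\mu_j>\mu$. Such responses have total probability at most $1-\mu$. A response with $W>\kappa z(\mu)$ is correct and belongs to a strategy with $\mu_j<\mu$. These have total probability at most $\mu$. ∎

### A.2 A uniform slope bound

We first prove a scalar inequality. For $\mu\in[0,1]$ and $o>0$, define

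$$Q_0=\frac o{1+o},\qquad Q_1=\frac{\kappa o}{1+\kappa o},\qquad h=Q_1-Q_0,$$

$$\psi=\mu Q_1+(1-\mu)Q_0-\frac1m,\qquad k=\mu Q_1+(1-\mu)(1-Q_0)-\frac1m.$$

Direct calculation gives

$$h=\Big(1-\frac1\kappa\Big)Q_1(1-Q_0)=\frac{\kappa-1}{1+\kappa+\kappa o+1/o}.\tag{8}$$

**Lemma 9 (Scalar inequality).** *Let $\mu\ge1/2$ and $o\le n\kappa$. Put*

$$\delta=1-\mu,\qquad\theta=2\mu-1,\qquad M=2\mu c+\eta,\qquad\omega=\frac{\delta M}{\theta+m\delta M}.$$

*Then*

$$hk\ \ge\ \theta c\,\big[\psi+\omega-(\omega+c+\eta)\mathbf 1\{o>n\}\big].\tag{9}$$

*Moreover,*

$$\omega\ge\delta^n(\omega+c+\eta),\tag{10}$$

*and, if $m\ge3$ and $\delta\le1/m$,*

$$(1-\delta)^n(\omega+c+\eta)\ge c.\tag{11}$$

*Proof.* Expanding the definitions gives $k=\theta\psi+\delta(2\mu h+\eta)$ and $\psi=Q_1-\delta h-1/m$. Hence

$$\Xi:=hk-\theta c\psi=\theta(h-c)\psi+\delta h(2\mu h+\eta).$$

The last denominator in Eq. (8) is convex in $o$, and $h=c$ at both $o=1/(n\kappa)$ and $o=n$. Thus $h\ge c$ between these points and $h\le c$ outside them. Steps 1–3 prove Eq. (9) on the three resulting ranges.

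**Step 1: The range $o\le1/(n\kappa)$.** Let $s=h/c\in(0,1]$. By Eq. (8), $h/Q_1$ decreases in $o$, and it equals $mc$ at $o=1/(n\kappa)$. Hence $Q_1\le s/m$ and $-\psi\ge(1-s)/m$. It follows that

$$\Xi\ge c\Big[\frac\theta m(1-s)^2+\delta Ms^2\Big]\ge\theta c\omega,$$

where the last step minimizes the quadratic in $s$.

**Step 2: The range $1/(n\kappa)\le o\le n$.** Here $h\ge c$ and $Q_1\ge1/m$, so $\psi\ge-\delta h$. Using $2\mu=1+\theta$,

$$\Xi\ge\delta h(h+\theta c+\eta)\ge\delta cM\ge\theta c\omega.$$

**Step 3: The range $n<o\le n\kappa$.** Here $h\le c$ and $Q_0\le n\kappa/(1+n\kappa)=1-1/m+c$. Thus $\psi\le Q_0+h-1/m\le\eta+c+h$, and

$$\Xi\ge-\theta(c-h)(\eta+c+h)\ge-\theta c(c+\eta).$$

**Step 4: Proof of Eq. (10).** If $m=2$, then $\eta=0$ and $c\le1/2$. Therefore $\theta+2\delta M\le\theta+2\mu\delta=2\mu^2-\theta^2\le2\mu^2$. This gives $\mu\omega\ge\delta c$, which is Eq. (10).

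If $m\ge3$, then $c+\eta\le M\le1$, so

$$\omega\ge\frac{\delta(c+\eta)}{1+(n-1)\delta}.$$

It suffices that $1-\delta^n\ge\delta^{n-1}(1+(n-1)\delta)$. This holds because $\delta^{n-1}+n\delta^n\le(n+2)2^{-n}\le1$ for $n\ge2$.

**Step 5: Proof of Eq. (11).** Since $c\le1/m$, it suffices that $(1-\delta)^n(n+m\omega)\ge1$. For $m\ge4$, the left side is at least $n(1-1/m)^{m-1}>3/e$.

For $m=3$, we have $3M\ge1$, so $3\omega\ge\delta/(\theta+\delta)=\delta/(1-\delta)$. The left side is then at least $(1-\delta)(2-\delta)\ge10/9$. ∎

**Lemma 10 (Slope bound).** *In Lemma 8, the function $\varphi(\mu)=-\log z(\mu)$ satisfies $\varphi'\ge1/\tau$ on $[0,1]$.*

*Proof.* Fix $\mu$ and take the random odds $o=z(\mu)/S$. Equation (7) says that $\mathbb E\psi=0$. Differentiating that equation with the law of $S$ fixed gives

$$\varphi'(\mu)=\frac{\mathbb Eh}{\mathbb EV},\qquad V=\mu Q_1(1-Q_1)+(1-\mu)Q_0(1-Q_0).$$

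By Eq. (8), $\tau h=Q_1(1-Q_0)-h/m$, and hence $\tau h-V=hk$. It remains to prove $\mathbb E[hk]\ge0$.

*Case $\mu\ge1/2$.* Lemma 8 gives $o\le\kappa/n\le n\kappa$. If $o>n$, all $n$ weights in $S$ are below $z(\mu)$. This event has probability at most $\delta^n$ by Lemma 8(ii). Taking expectations in Eq. (9) and applying Eq. (10) gives $\mathbb E[hk]\ge0$.

*Case $\mu<1/2$.* Set $\tilde\mu=1-\mu$ and $\tilde o=1/(\kappa o)=S/(\kappa z(\mu))$. This substitution sends $(Q_0,Q_1)$ to $(1-Q_1,1-Q_0)$. It preserves $h$ and $k$, and it sends $\psi$ to $\eta-\psi$.

Lemma 8 gives $\tilde o\le n\kappa$, so Lemma 9 applies to $(\tilde\mu,\tilde o)$. Its constants $\theta$ and $\omega$ are now computed with $\delta=\mu$. If $\tilde o>n$, some weight in $S$ exceeds $\kappa z(\mu)$. This event has probability at most $1-(1-\delta)^n$. Therefore

$$\mathbb E[hk]\ge\theta c\big[\eta+\omega-(\omega+c+\eta)(1-(1-\delta)^n)\big]=\theta c\big[(1-\delta)^n(\omega+c+\eta)-c\big].$$

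For $m=2$, the bracket is $(1-\delta)\omega-\delta c$, which is nonnegative by Eq. (10). For $m\ge3$ and $\mu\le1/m$, it is nonnegative by Eq. (11). In the remaining range $1/m<\mu<1/2$, we have $k\ge\mu(Q_1+1-Q_0)-1/m\ge0$ pointwise. ∎

### A.3 A matching bound on the gain

**Lemma 11 (Nearly perfect strategies).** *On $\mathcal I(1-\delta,C)$ with $0<\delta<1$, for every positive behavior and reference in the class,*

$$1-e^{-\Delta}\le\frac{\delta}{\tau(1-\delta)^m}.$$

*Proof.* Use the normalization of Lemma 8. The perfect strategy has weight $1$. The other strategy has weight $w=e^\Delta\ge1$ when correct and $w/\kappa$ when incorrect. Equation (7) gives

$$(1-\delta)\,[G(w)-G(1)]=\delta\,[G(1)-G(w/\kappa)]\le\delta\,[1/m-G(1/\kappa)].$$

The function $f(q)=q/(\kappa-(\kappa-1)q)$ is convex on $[0,1]$, and $G(1/\kappa)=\mathbb Ef(1/(1+S))$. Jensen's inequality gives $G(1/\kappa)\ge f(1/m)=1/m-c$. The right side above is therefore at most $\delta c$.

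With probability at least $(1-\delta)^n$, all responses contributing to $S$ are correct, and then $n\le S\le nw$. Consequently,

$$G(w)-G(1)=\mathbb E\frac{(w-1)S}{(1+S)(w+S)}\ge(1-\delta)^n\,\frac n{m^2}\Big(1-\frac1w\Big).$$

Combine the two bounds and use $m^2c/n=1/\tau$. ∎

### A.4 Proof of Theorem 1 and Remark 2

**Step 1: Compose the rounds.** By Lemma 8,

$$\pi_T(\mathcal A_j)\propto\pi_0(\mathcal A_j)\exp\Big(\sum_{t=1}^T\varphi_t(\mu_j)\Big).$$

By Lemma 10, $\sum_t\varphi_t(\mu)-T\mu/\tau$ is nondecreasing in $\mu$. The ratio $\pi_T/g_{\tau/T}$ is thus a nondecreasing function of $\mu_j$, and its covariance with $\mu_j$ under $g_{\tau/T}$ is nonnegative. That covariance is the difference between the two success probabilities. Averaging over prompts proves the first inequality in Eq. (4).

The second inequality follows because $g_s$ maximizes $J-s\mathcal K(\cdot,\pi_0)$ over $\Pi$ and $\mathcal K\ge0$. This proves (a).

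**Step 2: Allow schedules and errors.** Step 1 uses only the sum of the slope bounds, which proves the claim about schedules. With inexact rounds, absorb the errors into the initial policy. This gives a policy $\tilde\pi_0\in\Pi$ such that $\log(\pi_0/\tilde\pi_0)$ has range at most $T\zeta$. A log ratio of two distributions cannot be positive everywhere, so $\mathcal K(\pi_\star,\tilde\pi_0)\le\mathcal K(\pi_\star,\pi_0)+T\zeta$. Now apply Step 1 starting from $\tilde\pi_0$.

**Step 3: Prove optimality.** On $\mathcal I(1-\delta,C)$, Lemma 11 gives $\Delta_t\le\delta/\tau+O(\delta^2)$, uniformly over rounds and behavior policies. For small $\delta$, every gain is less than $\delta/\tau'$. The update $g_{\tau'/T}$ raises the log odds of the perfect strategy by $T\delta/\tau'$, which proves (b).

For (c), fix $s\in(\tau'/\tau,1)$ and take $\delta=s\tau(\log C)/T$. Then $\sum_t\Delta_t\le s\log C+O(1/T)$, so

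$$T\,(1-J(\pi_T))=\frac{T\delta\,(C-1)}{C-1+e^{\sum_t\Delta_t}}\ge s\tau\log C\cdot\frac{C-1}{C-1+C^s}-O(1/T).$$

Choose $C$ large enough that the leading term exceeds $\tau'\log C$. Since $\mathcal K(\pi_\star,\pi_0)=\log C$, this proves (c). ∎

## B Proofs for a fixed reference

### B.1 Proof of Theorem 3

**Step 1: Interpret stationarity.** At a random prompt, draw $A_1\sim\pi_\star$ and $A_2,\dots,A_m\sim\pi$ independently. Let $q_1$ be the weight of $A_1$ in this group.

Along the segment defining $D$, the derivative of $\log\pi$ is $\pi_\star/\pi-1$. The constant $-1$ cancels in Eq. (2), because the coefficients sum to zero. By symmetry and a change of measure,

$$D(\pi,\pi_\star)=-\beta m\,\mathbb E[q_1-1/m].$$

The hypothesis therefore gives $\mathbb Eq_1\le(1+\xi)/m$.

**Step 2: Compare rewards within the group.** Define

$$d=\Big(r(A_1)-\max_{i\ge2}r(A_i)\Big)_+\in[0,1],\qquad Y=e^{u(A_1)}\sum_{i\ge2}e^{-u(A_i)}.$$

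If $d>0$, then $1-q_1\le Y/(e^{d/\beta}+Y)$. We claim that for $t\ge0$,

$$\frac{tY}{e^t+Y}\le\ell:=\log(1+Y).$$

This is immediate when $t\le\ell$. When $t>\ell$, monotonicity of $(e^t-1)/t$ gives $tY\le\ell(e^t-1)$, which proves the claim. Taking $t=d/\beta$ yields

$$d=dq_1+d(1-q_1)\le q_1\mathbf 1\{d>0\}+\beta\log(1+Y).\tag{12}$$

**Step 3: Average.** At each prompt, $\mathbb E_\pi e^{-u}=1$ and $\mathbb E_{\pi_{\rm ref}}e^u=1$. Jensen's inequality, followed by the variational bound $\mathbb E_Pf\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$, gives

$$\mathbb E\log(1+Y)\le\mathbb E\log\big(1+ne^{u(A_1)}\big)\le\mathcal K(\pi_\star,\pi_{\rm ref})+\log m.$$

Since $J(\pi_\star)-J_{m-1}(\pi)\le\mathbb Ed$, Eq. (5) follows from Eq. (12). ∎

### B.2 The critical success rate

Call the members of a group with the highest reward its *leaders*.

**Lemma 12 (Sets containing all leaders).** *Fix a prompt with binary rewards. Let a set $E$ of responses have behavior probability $\alpha\in(0,1)$, and let its complement have success rate $\mu$ under $b$. Then*

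$$\Pr(\text{all leaders lie in }E)\le\alpha-\alpha(1-\alpha)\gamma(\mu).$$

*Proof.* The event requires at least one member in $E$ and no correct member outside $E$. With $y=(1-\alpha)(1-\mu)$, its probability is at most

$$(\alpha+y)^m-y^m=m\alpha\int_0^1\big(\alpha s+(1-\alpha)(1-\mu)\big)^n\,ds.$$

By convexity of $t\mapsto t^n$, this is at most $\alpha^2+m\alpha(1-\alpha)(1-\mu)^n$, which is the stated bound. ∎

*Proof of Theorem 4.* Let $E$ be the perfect strategy, $\alpha=b(E)$, and $q(E)=\sum_{i:a_i\in E}q_i$. The first-order condition is $\mathbb Eq(E)=\alpha$.

If a leader $l$ lies outside $E$, each member $i$ in $E$ has $q_i\le q_i/q_l\le e^{-\Delta}$. The expected number of ordered pairs $(i,l)$ with $a_i\in E$ and $a_l\notin E$ is $mn\alpha(1-\alpha)$. Lemma 12 therefore gives, for any value of $\Delta$,

$$\mathbb Eq(E)\le\alpha+\alpha(1-\alpha)\big[mn\,e^{-\Delta}-\gamma(\mu)\big].\tag{13}$$

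At the minimizer the bracket must be nonnegative, which proves (a).

With probability $m\alpha(1-J(b))^n$, one member lies in $E$ and all others are incorrect. On this event, $q(E)=1/(1+ne^{\Delta-1/\beta})$. The first-order condition implies $1+ne^{\Delta-1/\beta}\ge m(1-J(b))^n$, which proves (b). ∎

*Proof of Corollary 5.* Theorem 3 gives $\limsup_{\beta\to0}(1-J_n(\pi_\beta))\le1/m$. For $K\le n$, Jensen's inequality gives

$$1-J_K(\pi)=\mathbb E_X\int_0^1\pi\{r\le t\mid X\}^K\,dt\le(1-J_n(\pi))^{K/n}.$$

This proves the lower bound.

For the converse, consider $\mathcal I(\mu,C)$ with $\mu>p_m$. Let learner and behavior both have gain $\Delta$ over $\pi_0$. At $\Delta=0$, responses in $E$ have the largest adjusted reward, so $\mathbb E[q_1\mid a_1\in E]\ge1/m$. At $\Delta=1/\beta$, they have the smallest, and the inequality reverses. By continuity, a stationary policy exists.

Every stationary policy is positive, so the derivative of its loss in $\Delta$ vanishes. By convexity, it minimizes the loss on its own samples. Theorem 4(a) then gives

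$$J(\pi)\le\mu+\frac{mn}{\gamma(\mu)(C-1)}.$$

Choose $\mu$ close to $p_m$ and then $C$ large. The identity $J_K=1-(1-J)^K$ for one prompt completes the proof. ∎

*Proof of Theorem 6.* Fix a group, let $I$ be its set of leaders, and put $\bar u=m^{-1}\sum_iu(a_i)$. The difference between the two group losses, divided by $\beta$, is

$$\bar u+\log\frac{\sum_i\kappa^{r(a_i)}e^{-u(a_i)}}{\sum_i\kappa^{r(a_i)}}\ \ge\ \bar u-\min_{i\in I}u(a_i)-\log m.$$

The layer-cake formula gives

$$\bar u-\min_{i\in I}u(a_i)=\int_{\mathbb R}\Big[\frac1m\sum_i\mathbf 1\{u(a_i)>s\}-\mathbf 1\{u(a_i)>s\text{ for all }i\in I\}\Big]ds.$$

The integrand vanishes when $F(s)\in\{0,1\}$. Take expectations and apply Lemma 12 with $E=\{u>s\}$ to obtain Eq. (6). The last claim follows from the monotonicity of $\gamma$ and the identity $\mathbb E|u(A)-u(A')|=2\,\mathbb E_X\int F(1-F)\,ds$. ∎

### B.3 Proof of Proposition 7

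Let $\chi$ indicate that a group is retained. Step 1 of Appendix B.1 now gives $\mathbb E[\chi(q_1-1/m)]\le\xi/m$, and hence $\mathbb E[\chi q_1]\le(1+\xi)/m$. A group with $d>0$ is always retained, so Eq. (12) yields the same reward bound.

On $\mathcal I(\mu,C)$, a group containing a given perfect response is retained unless its other $n$ members are all correct. The first-order condition is therefore

$$\mathbb E[\chi\,q(E)]=\alpha\,(1-J(b)^n).$$

Bound the left side by Eq. (13), and use $\gamma(\mu)\le1$ and $J(b)^n\le\mu^n+n\alpha$. This gives

$$mn\,e^{-\Delta}\ge(1-\alpha)\gamma(\mu)-J(b)^n\ge\gamma'-m\alpha\ge\gamma'/2.\qquad∎$$
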